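\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\out}[1]{\langle\bar\sigma\rangle_{#1}}
\newcommand{\up}[1]{{\uparrow}^{#1}}

\title{Subgame Perfection in Graph Games with\\ Scattered $\omega$-Automatic Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained existence problem for subgame perfect equilibria (SPEs) in multiplayer graph games is known to be decidable for $\omega$-recognizable preferences, which allow only finitely many payoffs. We extend decidability to infinitely many payoffs. Each player ranks the plays by an $\omega$-automatic total preorder and breaks ties by an arbitrary $\omega$-recognizable relation. We show that if every ranking is scattered, i.e., contains no copy of the rationals, then the set of SPE outcomes is effectively $\omega$-regular. The condition is exact: every fixed non-scattered ranking makes the problem undecidable, with five players using it and a sixth having a reachability objective. The same reduction shows that the SPE threshold problem is undecidable in seven-player discounted-sum games, for every fixed rational discount factor.
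\end{abstract}

\section{Introduction}

\emph{Games on graphs} model systems whose components pursue their own goals. A \emph{subgame perfect equilibrium} (SPE) describes behavior that is rational after every history, including the histories reached by a deviation. The basic algorithmic question is whether some SPE has an outcome that meets a given constraint.

Automata make it possible to answer this question for many objectives at once. Bruy\`ere, Grandmont, Meunier, and Raskin~\cite{BGMR} prove that it is $\mathsf{EXPTIME}$-complete for \emph{$\omega$-recognizable} preferences: each player has finitely many payoffs, each attained on an $\omega$-regular set of plays, and an arbitrary relation on them. Finiteness excludes a preference as simple as reaching a target early. That preference is \emph{$\omega$-automatic}, meaning that an automaton compares two plays by reading them synchronously. For this larger class, the problem is conjectured in~\cite{BGMR} to be undecidable. In this paper, we determine how far decidability extends when an $\omega$-automatic total preorder, called a \emph{ranking}, is placed on top of the preferences of~\cite{BGMR}.

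\paragraph{Contributions}
Our main result, Theorem~\ref{thm:main}, states that the set of SPE outcomes is effectively $\omega$-regular whenever all rankings are \emph{scattered}. The games of~\cite{BGMR} are those with trivial rankings. Scattered rankings may have infinite chains in both directions, so some players may want to hasten an event while others want to delay one. We describe the SPE outcomes by a greatest fixed point over tuples of final segments of the rankings. The lattice of these tuples has infinite descending chains, so iteration need not terminate. Instead, we bound the size of the fixed point by a pumping argument. Each application of the operator requires solving an infinite parity game, which we do in an $\omega$-automatic structure where plays are cut into pieces and written backwards. We obtain no elementary complexity bound, and for trivial rankings the algorithm of~\cite{BGMR} remains preferable.

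Theorem~\ref{thm:undec} shows that no further ranking can be admitted: each fixed non-scattered ranking yields undecidability, for six players. In particular, the conjecture of~\cite{BGMR} holds already for total preorders. The reduction also applies to seven-player discounted-sum games (Theorem~\ref{thm:ds}).

\paragraph{Related Work}
Games with $\omega$-automatic preferences were introduced in~\cite{BGR}, and constrained existence of Nash equilibria in them is $\mathsf{PSPACE}$-complete~\cite{BFGR}. For SPEs, the problem is $\mathsf{PSPACE}$-complete when all players have quantitative reachability objectives~\cite{BBGRB}. Nash equilibria in games mixing quantitative reachability and safety are studied in~\cite{BBD}. For discounted sums, Brice, Raskin, and van den Bogaard~\cite{BRB23} show that subgame-perfect verification is recursively enumerable and at least as hard as the target discounted-sum problem, which leaves its decidability open.

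Our Prover game adapts that of~\cite{Meunier,BGMR}, with plays announced in place of payoffs. Viewing it as a fixed point over requirements follows~\cite{FP,BRB21}. On the automata side, we use the finite-rank theorem of Khoussainov, Rubin, and Stephan~\cite{KRS} and a semigroup argument of Kaiser, Rubin, and B\'ar\'any~\cite{KRB}. Separating small from large parameters by a gap is in the spirit of Rackoff~\cite{Rackoff}.

\paragraph{Structure of the Paper}
Section~\ref{sec:prelim} defines the games and states the results. Section~\ref{sec:dec} proves decidability and Section~\ref{sec:undec} proves undecidability. Two automata-theoretic proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Words and Automata}
Positions start at $0$, and we write $x[m]$, $x[m..n)$, and $x[m..)$ for a letter, a factor, and a suffix of $x$. A relation on infinite words is \emph{$\omega$-automatic} if a deterministic parity automaton (DPW) accepts its tuples, read synchronously. A number is coded by marking one position. We use B\"uchi's theorem freely: whatever is definable from $\omega$-automatic relations in the monadic second-order logic of $(\mathbb N,<)$ is effectively $\omega$-automatic, and contains an ultimately periodic tuple if it is nonempty.

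\paragraph{Arenas and Games}
An \emph{arena} consists of a finite graph $(V,E)$ without dead ends, an initial vertex $v_0$, a finite set of players, and an owner for each vertex. \emph{Plays} are infinite paths from $v_0$, and \emph{histories} are their nonempty prefixes.

A \emph{ranking} is an $\omega$-automatic total preorder $\le$ on infinite words, with strict part $<$ and equivalence $\sim$. It is \emph{trivial} if all words are equivalent, and \emph{scattered} if no set of words is ordered by $<$ like $\mathbb Q$. In a \emph{ranked game}, each player $i$ has
\begin{itemize}
\item a ranking $\le_i$ on $V^\omega$, given by a DPW;
\item a function $\pay_i\colon V^\omega\to P_i$, where $P_i$ is finite and each $\pay_i^{-1}(d)$ is given by a DPW;
\item an arbitrary relation ${\ltimes_i}\subseteq P_i\times P_i$.
\end{itemize}
Player $i$ \emph{prefers} $y$ to $x$, written $x\prec_i y$, if
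\[
x<_i y,\qquad\text{or}\qquad x\sim_i y\ \text{ and }\ \pay_i(x)\ltimes_i\pay_i(y).
\]
A ranking $\le$ on $\Sigma^\omega$ and a coloring $V\to\Sigma$ \emph{induce} a ranking on $V^\omega$, which is scattered if $\le$ is.

\begin{example}
Trivial rankings give exactly the games with $\omega$-recognizable preferences of~\cite{BGMR}. Minimizing or maximizing the time of the first, or of the last, visit to a set of vertices is a scattered ranking. So is any lexicographic combination of such criteria and of $\omega$-regular objectives. The lexicographic order on $\{0,1\}^\omega$ is not scattered.
\end{example}

\paragraph{Strategies and Subgame Perfect Equilibria}
A \emph{strategy} of player $i$ chooses a successor after each history ending in a vertex of $i$. For a profile $\bar\sigma$ of strategies and a history $h$, let $\out h$ be the play that extends $h$ according to $\bar\sigma$. A play is \emph{obtainable by $i$ after $h$} if it extends $h$ according to the strategies of the players other than $i$. The profile is an \emph{SPE} if $\out h\not\prec_i y$ for all $h$, all $i$, and all $y$ obtainable by $i$ after $h$. Its \emph{outcome} is $\out{v_0}$.

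\paragraph{Studied Problems and Results}
The \emph{constrained SPE existence problem} asks whether the outcome of some SPE belongs to a given $\omega$-regular set. This includes the payoff constraints of~\cite{BGMR} and thresholds given by ultimately periodic plays.

\begin{theorem}\label{thm:main}
Given a ranked game whose rankings are all scattered, one can compute a DPW accepting its SPE outcomes. Hence the constrained SPE existence problem is decidable for these games.
\end{theorem}

\begin{theorem}\label{thm:undec}
Fix any ranking $\le$ that is not scattered. The constrained SPE existence problem is undecidable for six-player games in which five players have rankings induced by $\le$, with no tie-breaking, and the sixth has a Boolean reachability objective. The constraint is to visit a given set of vertices.
\end{theorem}

\begin{corollary}
Let $\mathcal F$ be a family of rankings. For the ranked games whose rankings are trivial or induced by members of $\mathcal F$, the constrained SPE existence problem is decidable if and only if all members of $\mathcal F$ are scattered.
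\end{corollary}

In a \emph{discounted-sum game} with factor $\lambda$, player $i$ has weights $w_i\colon V\to\mathbb Z$ and maximizes $\sum_m\lambda^m w_i(x[m])$.

\begin{theorem}\label{thm:ds}
For every fixed rational $\lambda\in(0,1)$, it is undecidable whether a seven-player discounted-sum game with factor $\lambda$ has an SPE whose outcome gives every player a nonnegative payoff.
\end{theorem}

\section{Decidability}\label{sec:dec}

In this section, we prove Theorem~\ref{thm:main}. We first analyze scattered rankings. We then characterize the SPE outcomes by a Prover game, express its solution as a greatest fixed point, and bound that fixed point.

\subsection{Scattered Rankings}

Let $\le$ be a ranking on $\Sigma^\omega$. A \emph{tail set} is a finite, suffix-closed set $Z$ of ultimately periodic words such that every word is equivalent to a word of $\Sigma^*Z$. A \emph{lexicographic pattern} consists of finite words $u,a_0,a_1$ with $|a_0|=|a_1|>0$ and an ultimately periodic word $z$ such that
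\[
u\,v\,a_0\,v'z\;<\;u\,v\,a_1\,v''z\qquad\text{for all }v,v',v''\in\{a_0,a_1\}^*.
\]
The following lemma is proved in Appendix~\ref{app:pattern}.

\begin{lemma}\label{lem:pattern}
A scattered ranking has a tail set. A non-scattered ranking has a lexicographic pattern.
\end{lemma}

Suppose now that $\le$ is scattered. A tail set $Z$ can be found by enumeration. Note that $\Sigma^nZ\subseteq\Sigma^{n+1}Z$. We define coarser total preorders, called \emph{levels}. Let $\le^0$ be $\le$, and let $x\le^{\ell+1}y$ if $x\le^\ell y$ or only finitely many $\sim^\ell$-classes lie between $x$ and $y$. The \emph{date} $\delta^\ell(x)$ is the least $n$ such that the $\sim^\ell$-class of $x$ meets $\Sigma^nZ$. Thus $\delta^{\ell+1}(x)\le\delta^\ell(x)$. A set meets finitely many $\sim^\ell$-classes if and only if $\delta^\ell$ is bounded on it. By induction, all $\le^\ell$ and $\delta^\ell$ are therefore effectively $\omega$-automatic.

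By coding each class with its length-lexicographically least representative in $\Sigma^*Z$, we present the quotient order with automata on finite words. Every such linear order has finite condensation rank~\cite{KRS}. For a scattered order, this says that $\le^k$ is trivial for some $k$. We can find such a $k\ge1$ by testing, and then $\delta^k=0$.

For $\ell<k$, the \emph{center} of the $\sim^{\ell+1}$-class of $x$ is its lexicographically least member $r$ in $\Sigma^{\delta^{\ell+1}(x)}Z$. We call $x$ \emph{$\ell$-positive} if $r\le^\ell x$, and \emph{$\ell$-negative} otherwise. This \emph{sign} is an $\omega$-regular property that depends only on the $\sim^\ell$-class of $x$.

\begin{lemma}\label{lem:far}
One can compute $c$ such that the following holds for all $\ell<k$. If $x\sim^{\ell+1}y$ and $\delta^\ell(x)>\delta^\ell(y)+c$, then $y<^\ell x$ when $x$ is $\ell$-positive, and $x<^\ell y$ when $x$ is $\ell$-negative.
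\end{lemma}

\begin{proof}
Let $f(n)$ be the maximum of $\delta^\ell(x)$ over all $y_1\le^\ell x\le^\ell y_2$ with $y_1\sim^{\ell+1}y_2$ and $\delta^\ell(y_1),\delta^\ell(y_2)\le n$. Only finitely many $\sim^\ell$-classes are involved, so $f(n)$ is finite. The graph of $f$ is $\omega$-automatic, so pumping gives a computable $c$ with $f(n)\le n+c$. If the conclusion failed, $x$ would lie between $y$ and the center $r$ for $\le^\ell$. As $\delta^\ell(r)\le\delta^{\ell+1}(y)\le\delta^\ell(y)$, we would get $\delta^\ell(x)\le\delta^\ell(y)+c$.
\end{proof}

A \emph{final segment} is an upward-closed set of words. Every nonempty final segment has the form
\[
\up\ell y=\{x\mid y\le^\ell x\}.
\]
Indeed, take the largest $\ell\le k$ such that it is a union of $\sim^\ell$-classes. If $\ell=k$, it is $\Sigma^\omega$. Otherwise it splits a $\sim^{\ell+1}$-class, whose $\sim^\ell$-classes are ordered like an interval of $\mathbb Z$, so it has a least $\sim^\ell$-class. The \emph{norm} of the segment is the least $n$ for which it has such a form with $y\in\Sigma^nZ$, and $\varnothing$ has norm $0$. The final segments of norm at most $n$ form a computable finite list of $\omega$-regular sets.

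From now on, we fix a ranked game with scattered rankings and choose $Z$, $k$, and $c$ common to all players. We omit the player subscript when it is clear.

\paragraph{Types}
Run DPWs for all the relations above, and for the payoffs, on a history $h$, with $h$ on every word track and no mark. The \emph{type} $\tau(h)$ consists of the states reached and the last vertex of $h$. If $\tau(g)=\tau(h)$, then $\tau(gu)=\tau(hu)$ for all extensions $u$. Moreover, for all players, levels, words $w,w'$, and $n\ge0$:
\begin{itemize}
\item $gw\le^\ell gw'$ if and only if $hw\le^\ell hw'$;
\item $gw$ and $hw$ have the same payoffs and the same signs;
\item $\delta^\ell(gw)=|g|+n$ if and only if $\delta^\ell(hw)=|h|+n$.
\end{itemize}
Replacing a prefix by one of the same type is called a \emph{translation}. For each of the finitely many types $s$, we fix a history $g_s$ of type $s$, and we let $\gamma=\max_s|g_s|$.

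\subsection{Prover Game and Correspondence with SPEs}

For $D\subseteq P_i$, let
\[
U_i(x,D)=\{y\mid x<_iy,\text{ or }x\sim_iy\text{ and }d\ltimes_i\pay_i(y)\text{ for some }d\in D\}.
\]
Write $(y,D')\sqsubseteq_i(x,D)$ if $y<_ix$, or if $y\sim_ix$ and $D\subseteq D'$. This relation is transitive and implies $U_i(x,D)\subseteq U_i(y,D')$.

\paragraph{Arena}
A \emph{claim} is a tuple $(h,i,x,D)$, where $x$ is a play extending the history $h$, $\pay_i(x)\in D\subseteq P_i$, $x\notin U_i(x,D)$, and $x\not\prec_jx$ for all players $j$. The last three conditions involve only the payoffs of $x$. Intuitively, Prover announces $x$ and promises that $i$ cannot obtain a play in $U_i(x,D)$. A round from this claim has two moves.
\begin{itemize}
\item Challenger chooses a \emph{deviation}: a history $h'=x[0..m)\,v$ with $m\ge|h|$ and $v\ne x[m]$. It is a deviation \emph{of} the owner $j$ of $x[m-1]$. Let $D_j=D$ if $j=i$, and $D_j=\{\pay_j(x)\}$ otherwise.
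\item Prover chooses an \emph{answer}: a claim $(h',j,y,D')$ with $(y,D')\sqsubseteq_j(x,D_j)$. The game continues from this claim.
\end{itemize}

\paragraph{Prover's Objective}
Whoever cannot move loses. Prover wins an infinite sequence of claims $(h_n,i_n,x_n,D^n)$ if $i_n$ changes infinitely often. If $i_n$ is eventually equal to $i$, she wins when the play $\lim h_n$ lies outside $U_i(x_n,D^n)$ for all large $n$. Note that these sets eventually increase with $n$. A claim is \emph{winning} if Prover has a winning strategy from it, or equivalently if each deviation has a winning answer. Translations preserve winning claims.

\begin{proposition}\label{prop:corr}
Let $i$ be any player. A play $x$ is an SPE outcome if and only if $(v_0,i,x,\{\pay_i(x)\})$ is a winning claim.
\end{proposition}

\begin{proof}
Let $\bar\sigma$ be an SPE with outcome $x$. Prover maintains the following invariant for the current claim $(h,i,x,D)$: $x=\out h$, and no play obtainable by $i$ after $h$ lies in $U_i(x,D)$. It holds initially. Let $h'$ be a deviation of $j$. Plays obtainable by $j$ after $h'$ are obtainable by $j$ after $h$. They thus avoid $U_j(x,D_j)$, by the invariant if $j=i$ and by subgame perfection otherwise. In particular, $y=\out{h'}$ satisfies $y\le_jx$. Prover answers with $y$ and $D'=D_j\cup\{\pay_j(y)\}$ if $y\sim_jx$, and with $y$ and $D'=\{\pay_j(y)\}$ otherwise. Since $U_j(y,D')\subseteq U_j(x,D_j)\cup\{z\mid y\prec_jz\}$, this is a claim that satisfies the invariant. If only one player deviates after $h_n$, then he can obtain the limit play after $h_n$. Hence Prover wins.

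Conversely, fix a winning strategy of Prover. Given a history $g$, let Challenger deviate whenever $g$ leaves the announced play. This leads to a claim whose play $x'$ extends $g$, and we let $\bar\sigma$ follow $x'$ after $g$. Then $\out g=x'$, and $\out{v_0}=x$. Let $y$ be obtainable by $j$ after $g$. If $y=x'$, then $x'\not\prec_jy$ by the definition of a claim. Otherwise, let Challenger go on following $y$. All further deviations are of $j$, and the sets $U_j$ of all further claims contain $\{z\mid x'\prec_jz\}$. The play $y$ is either the play of the last claim or the limit play. In both cases, it avoids these sets. So $\bar\sigma$ is an SPE.
\end{proof}

\subsection{Requirements}

An \emph{index} is a triple $\kappa=(s,i,D)$, with $s$ a type and $D\subseteq P_i$. Let $N$ be the number of indices. A \emph{requirement} $Y$ assigns to each index a final segment $Y_\kappa$ of $\le_i$. Requirements are ordered by componentwise inclusion, and the norm of $Y$ is the largest norm of a component. We define
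\[
X_\kappa=\{x\mid(g_s,i,x,D)\text{ is a winning claim}\},
\]
and we let $Y^*_\kappa$ be the upward closure of $X_\kappa$.

A deviation $h$ of $j$ from a claim with play $x$ is \emph{covered} by $Y$ if there are $D'$ and $w\in V^\omega$ with
\[
g_{\tau(h)}w\in Y_{(\tau(h),j,D')}\qquad\text{and}\qquad(hw,D')\sqsubseteq_j(x,D_j).
\]
The second condition is preserved when $g_{\tau(h)}w$ is replaced by a word $g_{\tau(h)}w'$ below it. Hence \emph{a deviation is covered by $Y^*$ if and only if it has a winning answer}.

The \emph{$Y$-restricted game} is the Prover game with one change. From a claim for player $i$, a deviation of another player ends the game, and Prover then wins if and only if it is covered by $Y$. Let $F(Y)_{(s,i,D)}$ be the upward closure of the set of $x$ such that Prover wins this game from the claim $(g_s,i,x,D)$. The operator $F$ is monotone.

\begin{lemma}\label{lem:gfp}
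$Y^*$ is the greatest requirement $Y$ such that $Y\subseteq F(Y)$.
\end{lemma}

\begin{proof}
A winning strategy in the Prover game also wins the $Y^*$-restricted game, so $Y^*\subseteq F(Y^*)$. Suppose that $Y\subseteq F(Y)$. Then each deviation covered by $Y$ has an answer from which Prover wins the $Y$-restricted game. From any claim where she wins that game, she follows her strategy until another player deviates, then chooses such an answer, and starts again. This wins the Prover game. Hence $Y\subseteq F(Y)\subseteq Y^*$.
\end{proof}

The next proposition is proved in Appendix~\ref{app:F}.

\begin{proposition}\label{prop:F}
The operator $F$ is computable.
\end{proposition}

\subsection{Bounding the Greatest Requirement}

For each $\kappa$ with $X_\kappa\neq\varnothing$, write $Y^*_\kappa=\up{b_\kappa}y_\kappa$. As $Y^*_\kappa$ is the upward closure of $X_\kappa$, we can take $y_\kappa\in X_\kappa$. There are at most $kN$ dates $\delta^\ell(y_\kappa)$ with $b_\kappa\le\ell<k$. A \emph{gap} is a pair $B<M$ such that none of them lies in $(B,M]$.

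Given a gap, we call $\kappa$ \emph{small} if $X_\kappa=\varnothing$ or $\delta^{b_\kappa}(y_\kappa)\le B$. In that case, $Y^*_\kappa$ has norm at most $B$. If $\kappa$ is not small, there is a level $\ell_\kappa$ with
\[
b_\kappa\le\ell_\kappa<k,\qquad\delta^{\ell_\kappa}(y_\kappa)>M,\qquad\delta^{\ell_\kappa+1}(y_\kappa)\le B.
\]
We then call $\kappa$ \emph{positive} or \emph{negative} according to the sign of $y_\kappa$ at level $\ell_\kappa$. Intuitively, a positive index guarantees a player a very long delay, and a negative index guarantees him a very distant deadline. We first exclude positive indices, by shortening all of their plays at once.

\begin{lemma}\label{lem:pump}
From $B$ one can compute $M_0(B)$ such that no index is positive for any gap $(B,M)$ with $M\ge M_0(B)$.
\end{lemma}

\begin{proof}
\emph{Step 1: choosing a factor to delete.}
Call a set \emph{simple} if, for some player, it is a final segment of norm at most $B$ or a $\sim^\ell$-class of date $\delta^\ell\le B$. A \emph{test} is one of the following $\omega$-regular properties of a word $x$ with a marked position $m$:
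\begin{itemize}
\item $x\in C$;
\item $h=x[0..m)\,v$ is a history, and some $w$ satisfies $g_{\tau(h)}w\in C$ and $hw\mathrel Rx$.
\end{itemize}
Here $C$ is simple, $v\in V$, and $R$ is one of the relations $<_j^\ell$ and $\sim_j^\ell$. There are finitely many tests. Let $\theta(z)$ be the set of states of their DPWs from which the unmarked word $z$ is accepted.

For $\kappa=(s,i,D)$ not small, let $L_\kappa=\delta^{\ell_\kappa}(y_\kappa)-|g_s|$ and $X_\kappa^\circ=\{x\in X_\kappa\mid x\le y_\kappa\}$. All members of $X^\circ_\kappa$ are $\sim^{b_\kappa}$-equivalent to $y_\kappa$, so they share its date and sign at level $\ell_\kappa$. The set $X_\kappa^\circ$ is \emph{coinitial}: each member of $X_\kappa$ is above or equivalent to one of its members. For a positive index $\kappa'$ of player $j$, the \emph{offset} of a word $x$ is $\delta_j^{\ell_{\kappa'}}(x)-L_{\kappa'}$.

A finite partition of a coinitial set has a coinitial part. For each positive $\kappa$, we can therefore shrink $X_\kappa^\circ$, keeping it coinitial, so that its members agree on $x[0..M)$, on $\theta(x[t..))$ for all $t\le M$, and on all offsets truncated to $[0,M]$. These sets then have at most $N^2$ truncated offsets in total.

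For each $a$, we can compute $H(a)>a$, depending only on $a$, $B$, and the game, with the following property. If $M\ge H(a)$, there are $t,t'$ with $\gamma\le t$, $t+c<t'$, and $t'+c\le H(a)$ such that, for all positive $\kappa,\kappa'$ and all $x\in X_\kappa^\circ$, $y\in X_{\kappa'}^\circ$:
\begin{enumerate}
\item[(P1)] $\tau(x[0..t))=\tau(x[0..t'))$ and $\theta(x[t..))=\theta(x[t'..))$;
\item[(P2)] for every history $h$ with $|h|\le a+c$ and every $R$ among the relations $<_j$ and $\sim_j$, a fixed DPW for $\{(x',g_{\tau(h)}w)\mid hw\mathrel Rx'\}$ is in the same state after $t$ and after $t'$ letters of $(x,y)$.
\end{enumerate}
Indeed, the relations in (P2) are $\omega$-automatic because $h$ is fixed. The data compared in (P1) and (P2) depend only on $\kappa$, $\kappa'$, and the position, and they range over a finite set of computable size. It remains to apply the pigeonhole principle to the multiples of $c+1$.

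Put $M_0(B)=H^{N^2+1}(\gamma)+\gamma+c$. For some $a$ among $\gamma,H(\gamma),\dots,H^{N^2}(\gamma)$, no offset of a member of any $X^\circ_\kappa$ with $\kappa$ positive lies in $(a,H(a)]$. Fix this $a$ and the corresponding $t,t'$. For such a member $x$, let
\[
x^\flat=x[0..t)\,x[t'..).
\]
By (P1), $x^\flat$ is a play with the same payoffs and signs as $x$, and it passes the same tests at all positions $m<t$. A date of $x$ that is at least $t'$ decreases by $t'-t>c$, and a smaller date becomes smaller than $t$.

For positive $\kappa=(s,i,D)$ and $x\in X_\kappa^\circ$, we call any translate $(h,i,z^\flat,D)$ of $(g_s,i,x^\flat,D)$ a \emph{shortened claim} of level $\ell=\ell_\kappa$. Its \emph{original} is the corresponding translate $(h,i,z,D)$ of $(g_s,i,x,D)$, which is winning. Since the $\sim^{\ell+1}$-class of $x$ is simple, we have
\begin{equation}\label{eq:short}
z^\flat\sim^{\ell+1}z,\qquad z^\flat\text{ and }z\text{ are $\ell$-positive},\qquad|h|\le\delta^\ell(z^\flat)<\delta^\ell(z)-c.
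\end{equation}

\emph{Step 2: each deviation from a shortened claim has a winning or a shortened answer.}
By translation, it suffices to consider a deviation $h=x^\flat[0..m)\,v$ of a player $j$ from $(g_s,i,x^\flat,D)$. In this step, all comparisons, dates, and signs are those of $j$. If $m\ge t$, then $h$ is a translate of a deviation from $x$, and we translate a winning answer to the latter.

Let $m<t$, so that $|h|\le t$. Then $h$ is also a deviation from $x$, with the same set $D_j$. It has a winning answer $(h,j,hw,D')$. Thus $hw\le x$ and $y=g_{\tau(h)}w\in X_{\kappa'}$, where $\kappa'=(\tau(h),j,D')$. If $\kappa'$ is small, then $Y^*_{\kappa'}$ is simple. The tests then show that the deviation from $x^\flat$ is covered by $Y^*$, so it has a winning answer.

Otherwise, we may assume that $y\in X_{\kappa'}^\circ$. Let $\ell=\ell_{\kappa'}$. Whenever $hw<x^\flat$, the same winning answer is valid for $x^\flat$ and we are done. The $\sim^{\ell+1}$-class of $y$ is simple. So if $hw<^{\ell+1}x$, the tests give $hw<^{\ell+1}x^\flat$. If not, they give $x\sim^{\ell+1}hw\sim^{\ell+1}x^\flat$, which we now assume. Note that
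\[
\delta^\ell(hw)=L_{\kappa'}+|h|>M-\gamma\ge t'+c.
\]
Signs refer to level $\ell$ in the following cases.
\begin{enumerate}
\item \emph{$\delta^\ell(x)<t'$.} Then $\delta^\ell(x^\flat)<t$. By Lemma~\ref{lem:far}, $hw$ is strictly on the same side of $x$ and of $x^\flat$. As $hw\le x$, we get $hw<x^\flat$.
\item \emph{$\delta^\ell(x)\ge t'$ and $x$ is negative.} Lemma~\ref{lem:far} gives $x<x^\flat$, so $hw<x^\flat$.
\item \emph{$\delta^\ell(x)\ge t'$, $x$ is positive, and $\kappa'$ is negative.} Then $hw$ is negative and $x^\flat$ is positive, so $hw<x^\flat$.
\item \emph{$\delta^\ell(x)\ge t'$, and both $x$ and $\kappa'$ are positive.} Let $n=\delta^\ell(x)-L_{\kappa'}$ be the offset. If $n>H(a)$, then
\[
\delta^\ell(x^\flat)=L_{\kappa'}+n-t'+t>L_{\kappa'}+c+t\ge\delta^\ell(hw)+c,
\]
and Lemma~\ref{lem:far} gives $hw<x^\flat$. Otherwise $n\le a$, by the choice of $a$. Since $hw$ is positive and $hw\le x$, Lemma~\ref{lem:far} gives $\delta^\ell(hw)\le\delta^\ell(x)+c$, that is, $|h|\le n+c\le a+c$. Write $y^\flat=g_{\tau(h)}w^\flat$. By (P2), $hw^\flat$ compares with $x^\flat$ as $hw$ compares with $x$. So $(h,j,hw^\flat,D')$ is a shortened answer.
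\end{enumerate}

\emph{Step 3: shortened claims are winning.}
Prover chooses a winning answer whenever there is one, and then wins. Otherwise she chooses a shortened answer. She can lose only if she chooses shortened answers forever, eventually all for the same player. Suppose this happens. From that point on, let $x_n$ be their plays, $\ell_n$ their levels, and $z_n$ the plays of their originals. The original of the $(n+1)$-th claim is winning, so it was not a valid answer. Hence
\[
x_{n+1}\le x_n\le z_{n+1},
\]
and~\eqref{eq:short} gives $x_n\sim^{\ell_{n+1}+1}x_{n+1}$. Let $\ell$ be the largest level that occurs infinitely often. Eventually all $x_n$ lie in one $\sim^{\ell+1}$-class. By~\eqref{eq:short}, infinitely many of them are $\ell$-positive, with dates $\delta^\ell$ tending to infinity. By Lemma~\ref{lem:far}, one of them is strictly above an earlier one. This contradicts $x_{n+1}\le x_n$.

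\emph{Step 4: conclusion.}
Suppose that $\kappa$ is positive, and take $x\in X_\kappa^\circ$. By Step~3, $x^\flat\in X_\kappa\subseteq\up{b_\kappa}y_\kappa$. By~\eqref{eq:short} and Lemma~\ref{lem:far}, $x^\flat<^{\ell_\kappa}x\sim^{\ell_\kappa}y_\kappa$. Since $b_\kappa\le\ell_\kappa$, this is a contradiction.
\end{proof}

Once positive indices are excluded, distant deadlines can be dropped.

\begin{lemma}\label{lem:bound}
One can compute an upper bound on the norm of $Y^*$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:F}, we can compute $G(B)>B$ such that $G(B)\ge M_0(B)$ and $F(Y)$ has norm at most $G(B)-c$ for every $Y$ of norm at most $B$. For some $q\le kN$, the numbers $B=G^q(0)$ and $M=G(B)$ form a gap. By Lemma~\ref{lem:pump}, each index is small or negative. Let $\hat Y_\kappa=Y_\kappa^*$ if $\kappa$ is small, and $\hat Y_\kappa=\up{\ell_\kappa+1}y_\kappa$ if $\kappa$ is negative. Then $\hat Y$ has norm at most $B$ and contains $Y^*$, so $Y^*\subseteq F(Y^*)\subseteq F(\hat Y)$.

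We show that $\hat Y\subseteq F(\hat Y)$. This is clear at small indices. Let $\kappa$ be negative and $\ell=\ell_\kappa$. The segment $F(\hat Y)_\kappa$ contains $y_\kappa$ and equals $\up bz$ for some $b$ and some $z\in V^{M-c}Z$. If $b>\ell$, it is a union of $\sim^{\ell+1}$-classes, so it contains $\hat Y_\kappa$. If $b\le\ell$, then $z\le^\ell y_\kappa$. As $y_\kappa$ is $\ell$-negative and $\delta^\ell(y_\kappa)>M\ge\delta^\ell(z)+c$, Lemma~\ref{lem:far} excludes $z\sim^{\ell+1}y_\kappa$. So $z<^{\ell+1}y_\kappa$, and again the segment contains $\hat Y_\kappa$.

By Lemma~\ref{lem:gfp}, $\hat Y=Y^*$. Thus $Y^*$ has norm at most $G^{kN}(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
List the requirements whose norm is within the bound of Lemma~\ref{lem:bound}, and keep those with $Y\subseteq F(Y)$. By Lemma~\ref{lem:gfp}, the greatest of them is $Y^*$. By Proposition~\ref{prop:corr}, a play $x$ is an SPE outcome if and only if $(v_0,i,x,\{\pay_i(x)\})$ is a claim all of whose deviations are covered by $Y^*$. This property of $x$ is definable in monadic second-order logic from the automata at hand.
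\end{proof}

\section{Undecidability}\label{sec:undec}

We prove Theorems~\ref{thm:undec} and~\ref{thm:ds} by a reduction from the halting problem. A finite transducer generates the computation of a Turing machine by rereading its own output. One player guesses the letters that are reread, and subgame perfection forces his guesses to be correct.

\paragraph{Reduction}
Let $\mathcal M$ be a deterministic Turing machine started on a blank tape. Write its configurations $C_2,C_3,\dots$ as infinite words, with the state written in the scanned cell, and shift each one a further cell to the right. Then $C_2$ has a single nonblank letter, at position $0$, and
\[
C_{j+1}[t]=f(C_j[t-2],C_j[t-1],C_j[t])
\]
for a fixed local rule $f$, negative positions being blank. Moreover, $C_j$ is blank from position $2^{j-1}$ on. Define a word $\xi$ as follows: $\xi[0..4)$ is blank, and for $j\ge2$ the \emph{block} $\xi[2^j..2^{j+1})$ is $C_j[0..2^j)$ with its last letter marked. Thus $\mathcal M$ halts if and only if $\xi$ contains a \emph{halting letter}, that is, a letter carrying a halting state.

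The transducer is deterministic and has two \emph{heads}, $0$ and $1$. At each time $t\ge0$, its state may \emph{reset} a head, though not at time $0$. It then receives one input letter for each head and outputs a letter. The input at time $t$ is \emph{correct} if each head that has been reset, most recently at time $r\le t$, receives $\xi[t-r]$.

The transducer outputs $\xi[0..8)$ from memory, and it resets head $j\bmod2$ at the start of block $j$, for all $j\ge2$. It produces block $j\ge3$ in two phases.
\begin{enumerate}
\item The head reset at time $2^{j-1}$ now receives block $j-1$. The transducer applies $f$ to these letters, up to and including the marked one.
\item The head reset at time $2^j$ now receives block $j-1$. The transducer outputs blanks, and ends the block with a marked blank when this head receives the marked letter.
\end{enumerate}
Its behavior on other inputs is arbitrary. If all inputs up to time $t$ are correct, the output at time $t$ is $\xi[t]$. If all inputs are correct, each head is reset infinitely often.

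We identify the letters with $1,\dots,K$, and we write $d^+=d$ and $d^-=K+1-d$.

\paragraph{Arena and Plays}
The players are five \emph{checkers} and \emph{Guesser}. Each vertex gives each checker a \emph{value} in $\{0,\dots,K+1\}$, which is $0$ unless stated otherwise. The arena has a \emph{copy} $(p,\varepsilon)$ for each checker $p$ and each $\varepsilon\in\{+,-\}$. In this copy, $p$ is the \emph{observer}, and the other four checkers hold the four \emph{roles} in $\{0,1\}\times\{+,-\}$. For each state $q$ of the transducer, the copy has a \emph{round} of seven slots.
\begin{itemize}
\item Slots $1$ to $4$ are \emph{check vertices}, one for each role, owned by the holder of that role. Slot $5$ is an idle vertex. Each of them leads to the next slot.
\item In slot $6$, Guesser chooses the vertex of slot $7$. It is either a \emph{data vertex} $(q,d_0,d_1)$ or a \emph{stop vertex}.
\item A data vertex feeds the input $(d_0,d_1)$ to the transducer and leads to the round of the next state. It gives $d_\eta^{\varepsilon'}$ to the holder of role $(\eta,\varepsilon')$, and $o^\varepsilon$ to the observer, where $o$ is the output.
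\item A stop vertex gives $K+1$ to all checkers and leads to a sink.
\end{itemize}
If $q$ resets head $\eta$, then the check vertex of role $(\eta,\varepsilon')$, in slot $e$, gives $K+1$ to its owner $p'$. It also allows him to \emph{leave}, by moving to an \emph{exit vertex} that gives $K+1$ to the other four checkers. The exit vertex leads to slot $e+2$ of the initial round of copy $(p',\varepsilon')$. Slots therefore remain aligned, whether or not he leaves.

The game starts in slot $1$ of the initial round of some copy. A \emph{visit} is the part of a play from its entry into a copy to the next stop or exit vertex, if there is one. Its rounds are numbered from $0$. Nobody can leave in round $0$, and the observer has no choice to make during a visit.

\paragraph{Preference Relations}
Guesser wants to reach the sink. For the checkers, take a lexicographic pattern $(u,a_0,a_1,z)$ of $\le$, given by Lemma~\ref{lem:pattern}. Write the values in binary with a fixed number of digits, and replace each digit $b$ by $a_b$. Replace each vertex other than the sink by a path on which the coloring of each checker spells his value, with the choice made at the end of the path. Finally, add an initial path colored $u$, and replace the sink by a lasso colored $z$. Then:
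\begin{enumerate}
\item[$(*)$] between two plays that reach the sink, if the values of a checker differ at or before the first stop, he prefers the play with the larger value at the first difference.
\end{enumerate}

\paragraph{Correctness of the Reduction}
Guesser can reach the sink from every history. So in an SPE, every play $\out h$ reaches it, and $(*)$ applies.

\begin{lemma}\label{lem:sound}
Let $\bar\sigma$ be an SPE and let $h$ be a history that has just entered a copy. In $\out h$, all inputs of that visit are correct.
\end{lemma}

\begin{proof}
We use induction on the round $t$, for all $h$ simultaneously. By the induction hypothesis, in all such visits the outputs of the rounds before $t$ follow $\xi$. Suppose that in round $t$ a head $\eta$, last reset in round $r\ge1$, receives $d\ne\xi[t-r]$. Choose $\varepsilon$ with $d^\varepsilon<\xi[t-r]^\varepsilon$, and consider the holder of role $(\eta,\varepsilon)$. After his check vertex in round $r$, he receives
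\[
\xi[0]^\varepsilon,\dots,\xi[t-r-1]^\varepsilon,\ d^\varepsilon
\]
in the data slots and $0$ in the other slots. Suppose that he leaves in round $r$ and then follows $\bar\sigma$. He becomes the observer of a new visit. As $t-r<t$, he receives $\xi[0]^\varepsilon,\dots,\xi[t-r]^\varepsilon$ in the data slots and $0$ in the other slots, unless the visit ends earlier with the value $K+1$. In both cases, the first difference is in his favor, a contradiction.
\end{proof}

For $T\ge1$, define $\bar\sigma^T$ as follows. Checkers never leave. In round $t$ of a visit, Guesser gives a correct input if $t<T$ and all earlier inputs of the visit were correct. Otherwise he stops.

\begin{lemma}\label{lem:complete}
The profile $\bar\sigma^T$ is an SPE.
\end{lemma}

\begin{proof}
Guesser reaches the sink from every history. A checker who deviates alone can leave only once, since he then becomes the observer. Suppose that the holder of role $(\eta,\varepsilon)$ can leave in round $r\ge1$. If he leaves, he receives $\xi[0]^\varepsilon,\dots,\xi[T-1]^\varepsilon$ in the next $T$ data slots and $0$ in between. If he stays, he receives the same values until he gets $K+1$, at the next reset of $\eta$ or at the stop. This happens in some round $r+n$ with $n\le\max(0,T-r)<T$. In the corresponding slot, leaving gives him at most $K$. So he prefers to stay.
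\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
The constraint is to visit a data vertex whose output is a halting letter. If $\mathcal M$ halts, then $\bar\sigma^T$ meets it for large $T$. Conversely, by Lemma~\ref{lem:sound}, every output along an SPE outcome is a letter of $\xi$. So the constraint can be met only if $\mathcal M$ halts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ds}]
Choose $n$ with $(K+2)\lambda^n<1$. Starting from the same arena with values, replace each vertex by a path of $n$ vertices. The first one carries the values as weights, and all other weights of the checkers are $0$. As $(K+1)\lambda^n/(1-\lambda^n)<1$, a checker now compares \emph{any} two plays by the first difference of his values. Guesser has weight $0$ everywhere. A seventh player owns no vertex. He has weight $-1$ at stop vertices, exit vertices, and data vertices that output a halting letter, and weight $0$ elsewhere.

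The proof of Lemma~\ref{lem:sound} is unchanged. Lemma~\ref{lem:complete} now holds for $T=\infty$ as well, because Guesser is indifferent and correct inputs reset each head infinitely often. If $\mathcal M$ does not halt, then $\bar\sigma^\infty$ gives all players a nonnegative payoff. Conversely, if an SPE does so, then the first visit of its outcome is infinite and has no halting output. By Lemma~\ref{lem:sound}, it outputs $\xi$, so $\mathcal M$ does not halt.
\end{proof}

\section{Conclusion}

We have shown that the constrained SPE existence problem remains decidable when $\omega$-recognizable preferences break the ties of scattered $\omega$-automatic total preorders, and that any non-scattered one makes it undecidable for six players.

Three questions remain. The first is the complexity in the scattered case, where we know only the $\mathsf{EXPTIME}$ lower bound inherited from~\cite{BGMR}. The second is the least number of players needed for undecidability. The third is to find the corresponding boundary for rankings that are only partial orders.

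\appendix

\section{Proof of Lemma~\ref{lem:pattern}}\label{app:pattern}

A ranking with a lexicographic pattern is not scattered, since the words of $u\{a_0a_0,a_1a_1\}^*a_0a_1z$ are ordered like $\mathbb Q$. It therefore suffices to find a pattern in the two cases below. The first follows the argument of~\cite[Section~3]{KRB}, whose authors also observe its lexicographic consequence for linear orders.

\paragraph{Case 1: There Is No Tail Set}
Take a morphism $\mu$ from $(\Sigma\times\Sigma)^+$ to a finite semigroup $S$ that recognizes $\le$ and $\ge$. That is, two pairs of words compare in the same way if they have factorizations with the same sequence of images.

A \emph{variant} of a word differs from it in finitely many positions. There is no finite list of words whose variants meet all $\sim$-classes. Otherwise, this being an $\omega$-automatic property of lists of a given length, there would be an ultimately periodic list, and its suffixes would form a tail set. So we can choose $x_0,\dots,x_{|S|}$ such that $x_j$ is equivalent to no variant of $x_i$ when $i<j$.

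By Ramsey's theorem, there are $0<n_0<n_1<\cdots$ and idempotents $e_{ij}$ such that every factor of $(x_i,x_j)$ between two of these positions has image $e_{ij}$. Choose $i<j$ with $e_{ii}=e_{jj}=e$. Let $u=x_j[0..n_1)$, $a=x_i[n_1..n_2)$, $b=x_j[n_1..n_2)$, and $s=\mu(u,u)$. Then $se=s$. Also $ua^\omega\not\sim ub^\omega$, since this pair compares like $(u\,x_i[n_1..),x_j)$. The three pairs
\[
(ua^\omega,u(ab)^\omega),\qquad(u(ab)^\omega,ub^\omega),\qquad(ua^\omega,u(aba)^\omega)
\]
all have a factorization with images $s,e_{ij}e,e_{ij}e,\dots$. They compare in the same way, so by transitivity none of them is a pair of equivalent words.

Choose $n$ such that all $n$-th powers in $S$ are idempotent, and put $A_0=(aaa)^n$ and $A_1=(aba)^n$. Then $\mu(A_0,A_0)=\mu(A_1,A_1)=e$, while $\mu(A_0,A_1)$ and $\mu(A_1,A_0)$ are idempotents that absorb $e$ on both sides. For $\alpha\in\{0,1\}^\omega$, let $x_\alpha=uA_{\alpha[0]}A_{\alpha[1]}\cdots$. Write $\alpha\to\beta$ if the first difference of $(\alpha,\beta)$ is $(0,1)$, and both $(0,1)$ and $(1,0)$ occur infinitely often. By absorption and idempotence, all pairs $(x_\alpha,x_\beta)$ with $\alpha\to\beta$ satisfy the same relation $R\in\{<,\sim,>\}$.

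Let $\alpha$ precede $\beta$ lexicographically, each having infinitely many $0$s and $1$s. We construct $\chi$ with $\alpha\to\chi\to\beta$. Copy $\beta$ until its next $1$ after the first difference with $\alpha$, and put $0$ there. Then differ from each of $\alpha$ and $\beta$ at infinitely many of its $0$s and infinitely many of its $1$s. By transitivity, $x_\alpha\mathrel Rx_\beta$. For $\alpha=(001)^\omega$ and $\beta=(011)^\omega$, these words compare like $ua^\omega$ and $u(aba)^\omega$, so $R$ is not $\sim$. Hence $(u,A_0A_1,A_1A_0,(A_0A_1)^\omega)$ is a pattern, after exchanging the two middle words if $R$ is $>$.

\paragraph{Case 2: There Is a Tail Set $Z$, and $\le$ Is Not Scattered}
Fix a DPW for $\le$. Let $\pi(w)$ record, for each state $q$ and each $z\in Z$, whether $(z,w)$ and $(w,z)$ are accepted from $q$. For a letter $a$, the value $\pi(aw)$ depends only on $a$ and $\pi(w)$. A \emph{cell} is a set $[u,\rho]=\{uw\mid\pi(w)=\rho\}$. For every $n\ge|u|$, it is a finite union of \emph{subcells} $[uv,\rho']$ with $|uv|=n$. Its \emph{kind} consists of $\rho$ and the state reached on $(u,u)$. Between two cells of the same kind, replacing the prefix preserves the order, the subcells, and their kinds.

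Call a cell \emph{large} if it contains a copy of $\mathbb Q$. A finite union of scattered sets is scattered, so large cells exist. Choose a large cell $C=[u,\rho]$ for which the set of kinds of its large subcells, including $C$ itself, is minimal. Then every large subcell of $C$ has a subcell of the same kind as $C$.

Take $y$ in a copy of $\mathbb Q$ inside $C$, and $n>|u|$ such that $y$ is equivalent to a word of $\Sigma^nZ$. All words of a subcell with a prefix of length $n$ compare with $y$ in the same way. So one large subcell lies below $y$ and another lies above it. Inside them, we find subcells $[ua,\rho]<[ub,\rho]$ of the same kind as $C$. By induction, $[uv,\rho]$ is a subcell of that kind for all $v\in\{a,b\}^*$, and $[uva,\rho]<[uvb,\rho]$. For an ultimately periodic $z$ with $\pi(z)=\rho$, the tuple $(u,ab,ba,z)$ is a pattern.\qed

\section{Proof of Proposition~\ref{prop:F}}\label{app:F}

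Fix a requirement $Y$ and a player $i$. We turn the $Y$-restricted game into a parity game, and define its winning region in a decidable first-order theory. The obstacle is that translations shift words by unbounded amounts, which is not $\omega$-automatic. We first remove it by a change of coding.

\begin{lemma}\label{lem:code}
Words and words with a marked position can be coded by an $\omega$-regular set of infinite words, so that forgetting the mark and the following relations are effectively $\omega$-automatic:
\begin{enumerate}
\item[(a)] each $\omega$-regular set of words or of marked words;
\item[(b)] each $\le^\ell$;
\item[(c)] the relation $y\sim g_{\tau(x[0..m))}\,x[m..)$ between $(x,m)$ and $y$, where $x[0..m)$ is a history.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{split} of $x$ is given by points $0=n_k\le\dots\le n_0$. It is written on $k+1$ tracks: the \emph{reversal} of each factor $x[n_{\ell+1}..n_\ell)$, followed by padding, and the remainder $x[n_0..)$. A mark stays on its letter. We use two facts.
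\begin{enumerate}
\item[(S1)] An $\omega$-automatic relation between words and positions remains $\omega$-automatic when the words are split at the same points and the positions are these points or marks. Indeed, one can guess the states of the automaton at the points, and regular languages are closed under reversal.
\item[(S2)] For fixed $n$, it is $\omega$-automatic whether two splits represent the same word and have corresponding points at distance at most $n$. Indeed, moving one point by one position deletes the first letter of a track and adds it to the end of the next reversed factor, or to the front of the remainder. At most $kn$ such moves and their inverses are needed.
\end{enumerate}
The \emph{code} of $x$ is its split at the points $n_\ell=\delta^\ell(x)$. By (S1), the codes form an $\omega$-regular set and (a) holds.

We prove (b) by downward induction on $\ell$, the case $\ell=k$ being trivial. If $x\not\sim^{\ell+1}y$, then $\le^{\ell+1}$ decides the comparison. Otherwise, $x$ and $y$ have the same dates at all levels above $\ell$. So $\delta^\ell(x)-\delta^\ell(y)$ is the difference between the lengths of two tracks. If it exceeds $c$ in absolute value, Lemma~\ref{lem:far} and the signs decide the comparison. If not, use (S1) to guess a word $\hat x\sim^\ell x$ in $V^{\delta^\ell(x)}Z$, split at the same points as $x$. Its suffix from position $\delta^\ell(x)$ is one of finitely many fixed words. We can thus split it again with $n_0=\dots=n_\ell=\delta^\ell(x)$. Do the same for $y$, obtaining $\hat y$. The points of the two splits are now at distance at most $c$. We align them by (S2) and compare $\hat x$ with $\hat y$ by (S1).

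For (c), let $g=g_{\tau(x[0..m))}$ and $x'=g\,x[m..)$. By (a), we may assume $g$ known. If $m>\delta^0(x)$, then $\delta^0(x')<\gamma$. So $x'$ lies in one of finitely many $\omega$-regular $\sim$-classes. Which one is an $\omega$-regular property of $(x,m)$, and we apply (a). If $m\le\delta^0(x)$, erase the letters before the mark and prepend $g$ to the first factor. This only changes the ends of the reversed factors, so it is $\omega$-automatic. It yields a split of $x'$ at the points $|g|+\max(0,\delta^\ell(x)-m)$, for $\ell<k$. By the properties of types, each of them is within $\gamma$ of $\delta^\ell(x')$. So (S2) gives the code of $x'$, and we apply (b).
\end{proof}

\paragraph{The Parity Game}
For each $D$, fix a DPW for $\{(x,y)\mid y\in U_i(x,D)\}$. Let $\mathcal T$ be the finite family of languages $\{w\mid(z,w)\text{ is accepted from }q\}$, where $z\in Z$ and $q$ is a state of one of these DPWs. The set $U_i(x,D)$ depends only on $D$ and the $\sim$-class of $x$, and this class meets $V^*Z$. Hence $\{w\mid hw\in U_i(x,D)\}$ belongs to $\mathcal T$ for all sufficiently long $h$.

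\emph{Label} a deviation $h$ of player $i$, from a claim with play $x$ and set $D$, by
\[
\{T\in\mathcal T\mid hT\subseteq U_i(x,D)\}.
\]
Labels are invariant under translation. Along an infinite play of the restricted game, the sets $U_i$ increase. So the limit play lies in one of them if and only if it lies in $hT$ for some deviation $h$ and some $T$ in its label. Let $\mathcal A$ be a DPW that reads the limit play after the initial history, with each label attached to the last letter of its deviation, and accepts when there are no such $h$ and $T$. Its initial state is $q_0$ and its priorities are $0,\dots,d$. A run is accepting if the largest priority seen infinitely often is even.

The vertices of the parity game are the tuples $(s,q,D,y)$, with $q$ a state of $\mathcal A$ and $y\in V^\omega$. A round has three moves, and whoever cannot move loses.
\begin{enumerate}
\item Prover chooses $x\le y$ such that $(g_s,i,x,D)$ is a claim in which all deviations of other players are covered by $Y$.
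\item Challenger chooses a deviation $h$ of player $i$. From $q$, the automaton $\mathcal A$ reads the part of $h$ after $g_s$ with its label. It reaches a state $q'$, and the largest priority seen is $e$.
\item Prover chooses $D'$ and $w$ with $(hw,D')\sqsubseteq_i(x,D)$. The next vertex is $(\tau(h),q',D',g_{\tau(h)}w)$, and the round has priority $e$.
\end{enumerate}
Up to translation, move~3 followed by the next move~1 is an answer in the restricted game, and every answer that does not lose at once to another player's deviation arises in this way. Therefore Prover wins from $(s,q_0,D,y)$ if and only if $y\in F(Y)_{(s,i,D)}$.

\paragraph{Defining the Winning Region}
Let $\Phi(W_0,\dots,W_d)$ be the set of vertices from which Prover can play one round so that, if its priority is $e$, it ends in $W_e$. In a parity game on any graph, finite or not, the winning region is the nested fixed point of this operator, with $W_d$ outermost, greatest fixed points for even indices, and least fixed points for odd ones~\cite{EJ,Wal}.

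By move~1, every value of $\Phi$ is upward closed in $y$. So every fixed point that occurs is a finite tuple of final segments, indexed by $(s,q,D)$. Each segment is empty or equal to some $\up\ell y$. Quantifying over such tuples is thus first-order quantification over words, using Lemma~\ref{lem:code}(b).

On such tuples, $\Phi$ is first-order definable from the relations of Lemma~\ref{lem:code}. Move~1 uses (a) and (b). In move~2, write $h=x[0..m)\,v$. For fixed $s,q,D,v$, being a deviation of $i$ and the values of $q'$, $e$, and $s'=\tau(x[0..m))$ are $\omega$-regular properties of $(x,m)$. By translation, move~3 can reach $W_e$ if and only if there are $D'$ and words $x'$, $z$, $z'$ such that
\begin{gather*}
x'\sim g_{s'}\,x[m..),\qquad z\text{ starts with }g_{s'}v,\qquad(z,D')\sqsubseteq_i(x',D),\\
z'\sim g_{\tau(h)}\,z[|g_{s'}v|..),\qquad(\tau(h),q',D',z')\in W_e.
\end{gather*}
The two equivalences are instances of (c), since $\tau(g_{s'}v)=\tau(h)$.

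Being a least or a greatest fixed point is then first-order expressible as well, and so is membership in $F(Y)_{(s,i,D)}$. By Lemma~\ref{lem:code}, the first-order theory in question is decidable. We enumerate the final segments by increasing norm and test each for equality with $F(Y)_{(s,i,D)}$. One of the tests succeeds.\qed

\end{document}
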